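\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dks}{d_{\mathrm{KS}}}
\newcommand{\abp}{a_{\mathrm{BP}}}
\newcommand{\atr}{a_{\mathrm{tree}}}
\newcommand{\eps}{\varepsilon}

\title{Non-tightness of the Kesten--Stigum bound forces a hard\\ or hybrid-hard phase in the stochastic block model}
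\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tree reconstruction problem asks whether distant labels in a broadcast process remember the root. It is believed that whenever they do so below the Kesten--Stigum bound, the corresponding stochastic block model has a range of degrees in which belief propagation is less accurate than the Bayes estimator. This belief is a main reason for studying non-tightness, but such ranges have been established only in particular models. In this paper we prove it for every positive reversible channel, with any number of states and any stationary distribution. More generally, belief propagation is optimal at almost every degree if and only if it attains the tree reconstruction accuracy at almost every degree. We also construct a $4$-state model with two blocks in which the bound is not tight on the tree, yet is the exact detection threshold on the graph. Its gap lies above the bound, in a hybrid-hard phase.
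\end{abstract}

\noindent\textbf{Keywords.} Reconstruction, stochastic block model, belief propagation, hybrid-hard phase, comparison of experiments

\smallskip
\noindent\textbf{AMS subject classifications.} 60K35, 62B15, 05C80, 82B26

\section{Introduction}

\subsection{The tree reconstruction problem and the block model}
Broadcast processes on trees appear in statistical physics, in phylogenetics, and as local limits of random graphs with communities. This paper is about what the tree can tell us about the graph.

Let $M$ be a transition matrix on $\{1,\dots,q\}$, $q\ge2$, with positive entries and reversible with respect to $\pi$. We assume that its rows are distinct, since states with equal rows can be merged. The matrix $W_{ij}=M_{ij}/\pi_j$ is symmetric. Let $\lambda\ne0$ be the second largest eigenvalue of $M$ in absolute value. The \emph{Kesten--Stigum bound} is $\dks=\lambda^{-2}$. We fix $M$ and vary the degree $d>0$.

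In the \emph{tree model}, each vertex has $\Poi(d)$ children. The root $\rho$ has label $\sigma_\rho\sim\pi$, and the children of a vertex with label $i$ draw their labels independently from row $i$ of $M$. In the \emph{stochastic block model}, $n$ vertices have independent labels $\sigma_v\sim\pi$, and each pair $uv$ is independently an edge of the graph $G$ with probability $dW_{\sigma_u\sigma_v}/n$. To break symmetries between the labels, we reveal each label independently with a probability $\eps$ that will tend to $0$. Write $\xi$ for the revealed labels.

The \emph{accuracy} of data $\D$ about a label $\sigma$ is $\E|\Pp(\sigma=\cdot\mid\D)-\pi|^2$, the reduction in mean square error that $\D$ permits. We compare three accuracies.
\begin{itemize}
\item $\atr(d)$ is the limit, as $k\to\infty$, of the accuracy about $\sigma_\rho$ of the tree and the labels at level $k$.
\item $\abp(d)$ is the limit, as $k\to\infty$ and then $\eps\downarrow0$, of the accuracy about $\sigma_\rho$ of the tree and the revealed labels in its first $k$ levels. This is the limiting accuracy of belief propagation (BP) on $(G,\xi)$. No estimator that reads a bounded neighborhood does better.
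\item $a_n(d,\eps)$ is the accuracy of $(G,\xi)$ about $\sigma_1$. The lower and upper Bayes accuracies are $\underline a(d)=\lim_{\eps\downarrow0}\liminf_na_n(d,\eps)$ and $\overline a(d)=\lim_{\eps\downarrow0}\limsup_na_n(d,\eps)$.
\end{itemize}
As we recall in Section~\ref{sec:prep},
\begin{equation}\label{eq:sandwich}
\abp(d)\le\underline a(d)\le\overline a(d)\le\atr(d),
\end{equation}
and $\abp(d)$ is zero for $d<\dks$ and positive for $d>\dks$. The names of the phases below are those of Ricci-Tersenghi, Semerjian and Zdeborov\'a \cite{RSZ}.

\begin{definition}
The tree model is \textbf{reconstructible} at $d$ if $\atr(d)>0$. The Kesten--Stigum bound is \textbf{not tight} if this holds at some $d<\dks$. A \textbf{gap} is a nonempty open interval of degrees on which $\underline a-\abp$ is bounded below by a positive constant. A gap is a \textbf{hard phase} if $\abp=0$ on it, and a \textbf{hybrid-hard phase} if $\abp>0$ on it.
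\end{definition}

Thus ``hard'' refers to BP and local algorithms. We claim no lower bound against all polynomial-time algorithms.

\subsection{Existing results on trees}
Reconstruction is possible above $\dks$ \cite{KS}. The bound is tight for the binary symmetric channel \cite{BRZ,EKPS}, and Mossel \cite{Mos} showed that it is not tight in general. For the Potts channel it is not tight when $q\ge5$, and it is tight when $q=3,4$ and the degree is large. These results are due to Sly \cite{Sly} and to Mossel, Sly and Sohn \cite{MSS}, who also proved non-tightness for the $4$-state antiferromagnet at small degree. Two recent preprints remove the degree restriction for $q=3$ and for the $4$-state ferromagnet \cite{OA}.

\subsection{Existing results on block models}
The general results linking trees to graphs exclude gaps. Non-reconstruction rules out detection \cite{MNS15,MSS}. Uniqueness of the nontrivial BP fixed point gives optimality of BP \cite{MNS16,MX,GP}, and it holds for two symmetric communities \cite{YP}.

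Gaps have been found in specific parameter ranges, by estimates on the graph itself \cite{AS,BMNN} or through a formula for the mutual information of symmetric disassortative models \cite{CKPZ}. The closest result in the direction of this paper is due to Gu and Polyanskiy \cite[Theorem~2]{GP}. They show for Potts channels that reconstruction below $\dks$ makes the tree recursion with weak side information non-unique. This separates the two ends of \eqref{eq:sandwich}, but it does not locate the Bayes accuracy between them.

\subsection{Motivation and main result}
Liu and Ning \cite{LN} motivate their study of a $4$-state channel with two blocks by asserting that non-tightness on the tree always produces a hard region in the block model. They give no proof, and refer to the bifurcation diagrams of the cavity method in \cite{RSZ}. The difficulty is that the tree estimator is handed true labels on a whole boundary, which no estimator on the graph has. Indeed, we will see that BP can be optimal at every degree below $\dks$ even though the bound is not tight. Nevertheless the assertion is true, and it is part of an exact criterion.

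\begin{main}
Let $M$ be a positive reversible channel with distinct rows.
\begin{enumerate}[(a)]
\item If the Kesten--Stigum bound is not tight, then the block model has a hard or hybrid-hard phase $(d_*-\eta,d_*)$, for some $\eta>0$ and some discontinuity $d_*\ge\dks$ of $\abp$.
\item In general, exactly one of the following holds:
\begin{enumerate}[(i)]
\item $\abp(d)=\underline a(d)=\overline a(d)=\atr(d)$ for all but countably many $d$;
\item the block model has a gap whose right endpoint is a discontinuity of $\abp$.
\end{enumerate}
\end{enumerate}
\end{main}

So the block model has no gap if and only if $\abp=\atr$ almost everywhere, a condition on the tree alone. When the eigenvalues of $M$ other than $1$ are all positive or all negative, the Bayes estimator does not even need revealed labels to beat BP (Proposition~\ref{prop:noside}).

\begin{corollary}\label{cor:potts}
Let $M_{ij}=\lambda\mathbf 1_{\{i=j\}}+(1-\lambda)/q$ with $-\frac1{q-1}<\lambda<1$ and $\lambda\ne0$. The block model has a hard or hybrid-hard phase if $q\ge5$, or if $q=4$ and $\lambda<-7/(18+\sqrt{226})$.
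\end{corollary}

The hybrid-hard alternative cannot be dropped. Our example is a $2+2$ model with different in-block transitions, as in \cite{LN}, but with blocks of unequal weight. It realizes an ordering of thresholds described heuristically in \cite{RSZ}. Its proof does not use the results of \cite{LN}.

\begin{theorem}\label{thm:four}
There is a positive reversible $4$-state channel for which the Kesten--Stigum bound is not tight, while $\overline a(d)=0$ for every $d<\dks$. Its block model has weak recovery threshold exactly $\dks$. It has a hybrid-hard phase and no hard phase.
\end{theorem}

\subsection{Structure of the paper and proof sketch}
Section~\ref{sec:prep} expresses the tree recursion as a monotone map on statistical experiments. Let $\B(d)$ be the Bethe entropy of the fixed point reached by BP.

Section~\ref{sec:rec} contains the main new step. Take a fixed point at degree $d_0$ that BP does not dominate at slightly larger degrees. We show that BP dominates it at large degree, and that domination cannot be lost along a continuous monotone family of fixed points of degree above $d_0$. We deduce that $\B$ has a strictly positive jump at the degree $d_*$ where domination is lost.

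Section~\ref{sec:conc} turns to the graph. With $\HH(d)=\liminf_nn^{-1}H(\sigma\mid G)$, we prove
\begin{equation}\label{eq:two}
\B(d)\le\HH(d)\le\B(d)+C_q(1+d)\bigl(\underline a(d)-\abp(d)\bigr)^{1/4}.
\end{equation}
Since $\HH$ is non-increasing, an upward jump of $\B$ forces a gap just before it. This proves the Main Theorem in Section~\ref{sec:main}. Section~\ref{sec:four} proves Theorem~\ref{thm:four}.

Comparing the true entropy with the entropy along a BP branch is the idea of the Maxwell construction in coding theory \cite{MMU}. Lemmas~\ref{lem:pos} and~\ref{lem:lyap} are analogues of properties of potential functions for binary symmetric channels \cite{KYMP}. The continuation argument is modeled on the sliding method for elliptic equations \cite{BN}. Section~\ref{sec:conc} adapts interpolation and pinning \cite{Mon,CKPZ}, first-moment entropy inequalities \cite{Bow,BS,BC}, and the rewiring of a graph given its messages \cite{CCKS}.

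\section{Preparation}\label{sec:prep}

\subsection{Notations}
Let $\mathcal S$ be the simplex of probability vectors, with vertices $e_1,\dots,e_q$. Products and quotients of vectors are coordinatewise. An \emph{experiment} is a probability measure $\mu$ on $\mathcal S$ with mean $\pi$. Given the label $i$, one observes $x$ with law $(x_i/\pi_i)\mu(dx)$, and the posterior is then $x$. Experiments form a compact metrizable space under weak convergence. The trivial experiment $\mathbf 0$ is the point mass at $\pi$. The perfect experiment $\omega$ puts mass $\pi_i$ at $e_i$. Set
\[
\mu^{[\delta]}=(1-\delta)\mu+\delta\omega,\qquad a(\mu)=\int|x-\pi|^2\,d\mu,\qquad h(\mu)=\int H(x)\,d\mu,
\]
where $H$ is Shannon entropy.

Write $\mu\preceq\nu$ if $\mu$ can be simulated from $\nu$ without knowing the label. By Blackwell's theorem \cite{Bla}, this holds if and only if $\int f\,d\mu\le\int f\,d\nu$ for every continuous convex $f$. It is also equivalent to the existence of a \emph{martingale coupling}, meaning $x\sim\mu$ and $x+u\sim\nu$ with $\E(u\mid x)=0$. In that case $a(\nu)-a(\mu)=\E|u|^2$, so $a$ is strictly increasing. The order is closed, and hence monotone sequences converge.

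Let $\mu*\nu$ be the experiment that performs $\mu$ and $\nu$ independently given the label. Let $M\mu$ be the experiment that performs $\mu$ on a child; it is the image of $\mu$ under $y\mapsto\pi\,(Wy)$. Both operations are continuous, increasing and affine in each argument. The tree recursion is
\[
T_d\mu=\sum_{j\ge0}e^{-d}\frac{d^j}{j!}(M\mu)^{*j},\qquad T_{d,\eps}\mu=(T_d\mu)^{[\eps]}.
\]
It is jointly continuous and increasing in $(d,\eps,\mu)$. By Poisson splitting,
\begin{equation}\label{eq:split}
T_d\bigl((1-t)\mu+t\nu\bigr)=T_{(1-t)d}\mu*T_{td}\nu .
\end{equation}
For an explicit formula, take $N\sim\Poi(d)$ and $y_1,y_2,\ldots\sim\mu$, all independent. Bayes' rule gives
\begin{equation}\label{eq:Z}
\int f\,dT_d\mu=\E\bigl[\bar Zf(\pi Z/\bar Z)\bigr],\qquad Z=\prod_{j\le N}Wy_j,\qquad\bar Z=\sum_i\pi_iZ_i .
\end{equation}
Since $W$ is positive, $T_d\mu$ gives no mass to the boundary of $\mathcal S$.

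Define the monotone limits
\[
\mu^-_{d,\eps}=\lim_kT_{d,\eps}^k\mathbf 0,\qquad\mu_d^-=\lim_{\eps\downarrow0}\mu^-_{d,\eps},\qquad\mu_d^+=\lim_kT_d^k\omega .
\]
The first is a fixed point of $T_{d,\eps}$, and the other two are fixed points of $T_d$. All increase with their parameters. We have $\abp(d)=a(\mu_d^-)$ and $\atr(d)=a(\mu_d^+)$.

\subsection{Preliminary analyses}
A fixed point may fail to distinguish some labels. Let $V(\mu)$ be the linear span of $\{x/\pi:x\in\operatorname{supp}\mu\}$. Call $\mu$ \emph{separating} if distinct labels give distinct laws of the observation, that is, if the functions in $V(\mu)$ separate the labels.

\begin{lemma}\label{lem:lump}
Let $\gamma=T_d\gamma$ and $V=V(\gamma)$. Then $V$ is the space of functions constant on the classes of some partition of the labels. Moreover $MV\subseteq V$, and the functions in $MV$ separate the classes.
\end{lemma}

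\begin{proof}
We have $Wy=M(y/\pi)$. By \eqref{eq:Z}, $V$ is spanned by the finite products of these vectors with $y\in\operatorname{supp}\gamma$, including the empty product. Thus $V$ is the unital algebra generated by $MV$, which gives all three statements.
\end{proof}

Merging each class into one state therefore gives a positive reversible chain, for which $M\gamma$ is separating. If $\mu\preceq\gamma$, a martingale coupling shows that $V(\mu)\subseteq V$, so the observation in $\mu$ depends only on the class. On such experiments, the order and the maps $T_d$ agree with those of the merged chain.

The next lemma is a form of robust reconstruction; compare \cite{JM,GP}.

\begin{lemma}\label{lem:ks}
\begin{enumerate}[(a)]
\item If $d<\dks$, then $\mu_d^-=\mathbf 0$.
\item If $d>\dks$, then $\mu_d^-\ne\mathbf 0$. For all large $d$, the experiment $M\mu_d^-$ is separating.
\end{enumerate}
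\end{lemma}

\begin{proof}
(a) Put $\chi=\chi(\mu)=\int\operatorname{Var}_\pi(x/\pi)\,d\mu$ and $C_{ij}=\int((Wy)_i-1)((Wy)_j-1)\,d\mu$. Then
\[
C_{ij}=O(\chi),\qquad\sum_{i,j}\pi_i\pi_jC_{ij}=0,\qquad\sum_i\pi_iC_{ii}\le\lambda^2\chi .
\]
In \eqref{eq:Z} we have $\E Z_iZ_j=e^{dC_{ij}}$. With $U=\operatorname{Var}_\pi Z$, this gives $\E U\le d\lambda^2\chi+O(\chi^2)$ and $\E(\bar Z-1)^2=O(\chi^2)$. Also $(U/\bar Z)^2\le U/\min_i\pi_i$. By Cauchy--Schwarz,
\[
\chi(T_d\mu)=\E\frac U{\bar Z}=\E U+\E\frac U{\bar Z}(1-\bar Z)\le d\lambda^2\chi+O(\chi^{3/2}).
\]
Revealing labels adds at most $q\eps$. As $d\lambda^2<1$, induction gives $\chi(\mu^-_{d,\eps})=O(\eps)$ for small $\eps$.

(b) Let $M\phi=\theta\phi$, where $\phi$ has mean $0$ and variance $1$ under $\pi$, and suppose $d\theta^2>1$. Let $Y_k$ be the sum of $\phi(\sigma_v)$ over the revealed vertices at level $k$. Grouping pairs of vertices by their last common ancestor, we get
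\[
\E\,\phi(\sigma_\rho)Y_k=\eps(d\theta)^k,\qquad\E Y_k^2=\eps d^k+\eps^2d^k\sum_{j=1}^k(d\theta^2)^j .
\]
Apply Cauchy--Schwarz, let $k\to\infty$, and then let $\eps\downarrow0$. This gives
\[
\int(x^\T\phi)^2\,d\mu_d^-\ge1-(d\theta^2)^{-1}>0,
\]
which proves the first claim.

Now let $d\theta^2>1$ for every nonzero eigenvalue $\theta$, and put $V=V(\mu_d^-)$. By Lemma~\ref{lem:lump} and reversibility, the orthogonal complement of $V$ in $L^2(\pi)$ is spanned by eigenfunctions. By the last display their eigenvalues vanish. Hence the columns of $M$ lie in $V$. Since the rows are distinct, all classes are singletons.
\end{proof}

\subsection{From the graph to the tree}
We use the standard coupling of the labeled neighborhoods of two given vertices, to any fixed depth, with two independent copies of the tree model. It succeeds with probability $1-o(1)$; see \cite{MNS15}. Degrees have bounded moments. Consequently, averages over vertices or edges of local functions that are polynomially bounded in the degrees converge in $L^1$ to their expectations on the tree. We call this the \emph{local law of large numbers}.

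\begin{lemma}\label{lem:sandwich}
Every subsequential limit $\nu$ of the law of $\Pp(\sigma_1=\cdot\mid G,\xi)$ satisfies $\mu^-_{d,\eps}\preceq\nu\preceq T^k_{d,\eps}\omega$ for all $k$. In particular, \eqref{eq:sandwich} holds.
\end{lemma}

\begin{proof}
For the lower bound, keep only the data within distance $k$ of vertex $1$, use the coupling, and let $k\to\infty$. For the upper bound, reveal in addition all labels at distance at least $k$. With probability $1-o(1)$, the posterior of the remaining labels is the tree posterior reweighted by the non-edges. For a remaining vertex with label $i$, these contribute the factor
\[
\exp\Bigl(-\frac dn\sum_vW_{i\sigma_v}+o(1)\Bigr)=e^{-d}+o(1)
\]
in probability, whatever $i$ is. The number of remaining vertices is tight, so the reweighting disappears in the limit. To obtain \eqref{eq:sandwich}, let $\eps\downarrow0$ and then $k\to\infty$.
\end{proof}

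\section{Analysis of the recursion}\label{sec:rec}

\subsection{Comparison of fixed points}
The relation $\nu\preceq\mu$ is not an open condition on $\mu$. We get around this in two steps. A small perturbation can be repaired by revealing the label with small probability. For fixed points, the revealed label can then be traded for a small surplus of degree.

\begin{lemma}\label{lem:repair}
Suppose that $\nu\preceq\gamma$, that neither gives mass to the boundary of $\mathcal S$, and that $\mu_m\to\gamma$. For every $\delta\in(0,1)$ we have $\nu\preceq\mu_m^{[\delta]}$ for all large $m$.
\end{lemma}

\begin{proof}
After subtracting affine functions, we must show that $(1-\delta)\int f\,d\mu_m\le\int f\,d\nu$ simultaneously for all continuous concave $f$ vanishing at the vertices. Such an $f$ is nonnegative.

Let $r(x,y)=\min_{i:y_i>0}x_i/y_i\le1$. Then $x$ is a convex combination of $y$, with weight $r(x,y)$, and another point of $\mathcal S$. So $f(x)\ge r(x,y)f(y)$. Taking $y$ to be a maximizer of $f$ gives $\int f\,d\nu\ge c\max f$, where $c=\int\min_ix_i\,d\nu>0$.

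Couple $y_m\sim\mu_m$ and $x\sim\gamma$ so that $y_m\to x$ almost surely. Since $x$ is interior, $\eta_m=\E(1-r(x,y_m))\to0$. Therefore
\[
\int f\,d\mu_m\le\int f\,d\gamma+\eta_m\max f\le(1+\eta_m/c)\int f\,d\nu,
\]
and $\eta_m/c$ does not depend on $f$.
\end{proof}

Call $\mu$ \emph{$k$-rich} if $(M\mu)^{*k}\succeq M\omega$. In words, $k$ children observed through $\mu$ can simulate one perfectly observed child.

\begin{lemma}\label{lem:absorb}
\begin{enumerate}[(a)]
\item If $M\gamma$ is separating, there is $k\ge1$ such that every experiment in some neighborhood of $\gamma$ is $k$-rich.
\item Let $\mu$ be $k$-rich and $N\ge1$. If $\Pp(\Poi(s)>N)\le\delta$ and $\Pp(\Poi(\eta)<kN)\le e^{-s}$, then $T_s\omega\preceq(T_\eta\mu)^{[\delta]}$.
\item For $d_0,\eta>0$ and $k\ge1$ there is $\delta_0=\delta_0(d_0,\eta,k)\in(0,1)$ with the following property. Let $\nu=T_{d_0}\nu$, and let $\mu=T_d\mu$ be $k$-rich with $d\ge d_0+\eta$. If $\nu\preceq\mu^{[\delta_0]}$, then $\nu\preceq\mu$.
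\end{enumerate}
\end{lemma}

\begin{proof}
(a) Performing an experiment $\zeta$ and sampling a label from the posterior gives the channel $C_{ij}=\int x_ix_j/\pi_i\,d\zeta$. If $\zeta$ is close to $\omega$, then $C$ is close to the identity. As $M$ is positive, $C^{-1}M$ is then a stochastic matrix, and so $\zeta\succeq M\omega$. Separation gives $(M\gamma)^{*k}\to\omega$ as $k\to\infty$. Fix a large $k$ and use the continuity of $\mu\mapsto(M\mu)^{*k}$.

(b) Consider mixtures of the three experiments $\mathbf 0\preceq(M\omega)^{*N}\preceq\omega$. The experiment $T_s\omega$ is dominated by a mixture with weight $e^{-s}$ on the first and at most $\delta$ on the last. The experiment $(T_\eta\mu)^{[\delta]}$ dominates a mixture with weight at most $e^{-s}$ on the first and $\delta$ on the last. The second mixture dominates the first.

(c) Choose $\delta_0$ so that $d_0^2\delta_0\le1$ and $\Pp(\Poi(\eta)<k)\le e^{-d_0\delta_0}$. For $\delta\le\delta_0$ we have $\Pp(\Poi(d_0\delta)>1)\le(d_0\delta)^2/2\le\delta/2$. So (b) with $N=1$ gives $T_{d_0\delta}\omega\preceq(T_\eta\mu)^{[\delta/2]}$. If $\nu\preceq\mu^{[\delta]}$, then by \eqref{eq:split},
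\[
\nu=T_{d_0}\nu\preceq T_{d_0}\mu*T_{d_0\delta}\omega\preceq T_{d_0}\mu*(T_\eta\mu)^{[\delta/2]}=(T_{d_0+\eta}\mu)^{[\delta/2]}\preceq\mu^{[\delta/2]}.
\]
Iterate, and use that the order is closed.
\end{proof}

\begin{lemma}\label{lem:slide}
Let $\nu=T_{d_0}\nu$.
\begin{enumerate}[(a)]
\item We have $\nu\preceq\mu_d^-$ for all large $d$.
\item Let $\gamma=T_d\gamma$ with $d>d_0$ and $\nu\preceq\gamma$. Suppose that $\mu_m=T_{d_m}\mu_m$, that $\mu_m\preceq\gamma$, and that $(d_m,\mu_m)\to(d,\gamma)$. Then $\nu\preceq\mu_m$ for all large $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:ks}(b), Lemma~\ref{lem:absorb}(a) and monotonicity, there is $k$ such that $\mu_d^-$ is $k$-rich for all large $d$. Take $\delta_0=\delta_0(d_0,1,k)$, and take $N$ with $\Pp(\Poi(d_0)>N)\le\delta_0$. For large $d$, Lemma~\ref{lem:absorb}(b) gives
\[
\nu\preceq T_{d_0}\omega\preceq(T_d\mu_d^-)^{[\delta_0]}=(\mu_d^-)^{[\delta_0]}.
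\]
Now apply Lemma~\ref{lem:absorb}(c).

(b) We may assume $\gamma\ne\mathbf 0$. All the experiments involved are dominated by $\gamma$, so we may pass to the merged chain described after Lemma~\ref{lem:lump}. There $M\gamma$ is separating, so for some $k$ the $\mu_m$ are eventually $k$-rich. Let $\delta_0=\delta_0(d_0,(d-d_0)/2,k)$. Lemma~\ref{lem:repair} gives $\nu\preceq\mu_m^{[\delta_0]}$ for large $m$, and Lemma~\ref{lem:absorb}(c) completes the proof.
\end{proof}

\subsection{Main expansion of the Bethe entropy}
Let $\psi(z)=z\log z$. For finite signed measures on $\mathcal S$, define the symmetric bilinear form
\[
K(\mu,\nu)=\iint\psi(x^\T Wy)\,\mu(dx)\,\nu(dy),\qquad K[\mu]=K(\mu,\mu).
\]
The \emph{Bethe entropy} is the jointly continuous function
\[
\B_{d,\eps}(\mu)=h(T_{d,\eps}\mu)-\frac d2K[\omega-\mu].
\]
We write $\B_d=\B_{d,0}$ and $\B(d)=\B_d(\mu_d^-)$. An \emph{increment} is a difference $\mu'-\mu$ of experiments with $\mu\preceq\mu'$. Although $K$ need not be positive semidefinite, it is nonnegative on increments.

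\begin{lemma}\label{lem:pos}
For increments $D$ and $D'$ we have $K(D',D)\ge0$. If $K(MD,D)=0$, then $MD=0$.
\end{lemma}

\begin{proof}
Take independent martingale couplings $(x,x+u)$ for $D'$ and $(y,y+v)$ for $D$. Put $x_s=x+su$, $y_t=y+tv$ and $z=x_s^\T Wy_t>0$. Apply Taylor's formula in each variable. The linear terms have mean zero, so
\[
K(D',D)=\E\int_0^1\!\!\int_0^1(1-s)(1-t)\,\partial_s^2\partial_t^2\psi(z)\,ds\,dt .
\]
We have $\partial_s^2\psi(z)=(u^\T Wy_t)^2/z$, and hence
\begin{equation}\label{eq:square}
\partial_s^2\partial_t^2\psi(z)=\frac2{z^3}\Bigl(z\,u^\T Wv-(u^\T Wy_t)(x_s^\T Wv)\Bigr)^2\ge0 .
\end{equation}

For $D'=MD$, take $x=\pi\,(Wy')$ and $u=\pi\,(Wv')$, where $(y',v')$ is an independent copy of $(y,v)$. On the diagonal $(y',v',s)=(y,v,t)$, the bracket in \eqref{eq:square} equals $\|f\|^2\|g\|^2-\langle f,g\rangle^2$ in $L^2(\pi)$, with $f=Wy_t$ and $g=Wv$. Since $f$ has mean $1$ and $g$ has mean $0$, this is positive whenever $g\ne0$. If $MD\ne0$, the support of $(y,v)$ contains a point with $Wv\ne0$. By continuity, \eqref{eq:square} is then positive on a set of positive measure.
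\end{proof}

\begin{lemma}\label{lem:lyap}
Let $T=T_{d,\eps}$. If $\mu\preceq T\mu$ and $D=T\mu-\mu$, then
\[
\B_{d,\eps}(T\mu)-\B_{d,\eps}(\mu)\ge\tfrac12(1-\eps)d^2e^{-d}K(MD,D)\ge0 .
\]
\end{lemma}

\begin{proof}
Observe a child through $\nu$. Given the parent's label $i$, the outcome $y$ has density $(Wy)_i$ with respect to $\nu$. Given only a posterior $x$ for the parent, it has density $x^\T Wy$. Computing the conditional mutual information gives
\begin{equation}\label{eq:child}
h(\gamma)-h(\gamma*M\nu)=K(\omega-\gamma,\nu).
\end{equation}
Let $\mu_s=\mu+sD$. Differentiating the Poisson series and using \eqref{eq:child}, we get $\frac{d}{ds}h(T\mu_s)=-d\,K(\omega-T\mu_s,D)$. Therefore
\[
\frac{d}{ds}\B_{d,\eps}(\mu_s)=d\,K(T\mu_s-\mu_s,D).
\]
Now
\[
T\mu_s-\mu_s=(1-s)D+(1-\eps)\sum_{j\ge1}e^{-d}\frac{d^j}{j!}\bigl((M\mu_s)^{*j}-(M\mu)^{*j}\bigr)
\]
is a nonnegative combination of increments. By Lemma~\ref{lem:pos} we may keep only the term $j=1$, which is $(1-\eps)de^{-d}sMD$. Integrate over $s\in[0,1]$.
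\end{proof}

\subsection{The jump}
\begin{proposition}\label{prop:jump}
Let $\nu=T_{d_0}\nu$ and $d_*=\inf\{d>0:\nu\preceq\mu_d^-\}$. Then $d_*<\infty$. If $d_*>d_0$, then
\[
\abp(d_*+)>\abp(d_*-)\qquad\text{and}\qquad\B(d_*+)>\B(d_*-).
\]
\end{proposition}

\begin{proof}
Finiteness is Lemma~\ref{lem:slide}(a). Let $\alpha\preceq\beta$ be the left and right limits of $\mu_d^-$ at $d_*$. Both are fixed points of $T=T_{d_*}$, and $\nu\preceq\beta$. Lemma~\ref{lem:slide}(b) and the definition of $d_*$ show that $\nu\not\preceq\alpha$. Thus $a(\alpha)<a(\beta)$, which is the first inequality.

For $m\ge2$, let $T^{(m)}$, $\B^{(m)}$ and $\beta_m$ denote $T_{d,\eps}$, $\B_{d,\eps}$ and $\mu^-_{d,\eps}$ at $(d,\eps)=(d_*+1/m,1/m)$. For any $d>d_*$ and $\eps>0$, we have $\beta\preceq\beta_m\preceq\mu^-_{d,\eps}$ for large $m$. Hence $\beta_m\to\beta$.

Consider the orbit $\gamma_{m,j}=(T^{(m)})^j\alpha$. It increases in $j$, because $T^{(m)}\alpha\succeq\alpha$. It lies between $(T^{(m)})^j\mathbf 0$ and $\beta_m$, so it converges to $\beta_m$. Put $D_{m,j}=\gamma_{m,j+1}-\gamma_{m,j}$. By Lemma~\ref{lem:lyap}, for some $c>0$ independent of $m$,
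\begin{equation}\label{eq:sum}
\B^{(m)}(\beta_m)-\B^{(m)}(\alpha)\ge c\sum_jK(MD_{m,j},D_{m,j})\ge0 .
\end{equation}
The left side tends to $\B(d_*+)-\B(d_*-)$. Suppose, for a contradiction, that this limit is $0$. We will construct a path of fixed points from $\alpha$ to $\beta$.

First, every limit point $\gamma$ of a sequence $\gamma_{m,j_m}$, as $m\to\infty$, is fixed by $T$. This is clear if $j_m=0$ along the subsequence. Otherwise pass to a further subsequence with $\gamma_{m,j_m-1}\to\gamma'$. Then $\gamma=T\gamma'\succeq\gamma'$. By \eqref{eq:sum}, the increment $D=\gamma-\gamma'$ has $K(MD,D)=0$. Lemma~\ref{lem:pos} gives $M\gamma=M\gamma'$, so $T\gamma=T\gamma'=\gamma$. By compactness, it follows that
\[
\sup_j\bigl(a(\gamma_{m,j+1})-a(\gamma_{m,j})\bigr)\to0 .
\]

For each rational $s\in(a(\alpha),a(\beta))$, take the first point of the $m$th orbit with $a\ge s$. Along a diagonal subsequence these points converge to fixed points $\gamma(s)$. They increase with $s$, lie between $\alpha$ and $\beta$, and satisfy $a(\gamma(s))=s$. Their closure is a compact totally ordered set of fixed points. Since $a$ is continuous and strictly increasing, it maps this set homeomorphically onto $[a(\alpha),a(\beta)]$. We have obtained a continuous increasing path $\gamma(s)$ of fixed points from $\alpha$ to $\beta$.

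Let $s_0$ be the least $s$ with $\nu\preceq\gamma(s)$. It exists because the order is closed and $\nu\preceq\beta$. Also $s_0>a(\alpha)$, because $\nu\not\preceq\alpha$. Lemma~\ref{lem:slide}(b), applied as $s\uparrow s_0$, contradicts the minimality of $s_0$.
\end{proof}

\section{Concentration analysis}\label{sec:conc}
We now prove \eqref{eq:two}. Let $\HH_n(d,\eps)=n^{-1}H(\sigma\mid G,\xi)$ and $\HH(d)=\liminf_n\HH_n(d,0)$. These are non-increasing in $d$, since deleting edges at random lowers the degree. Moreover,
\begin{equation}\label{eq:lip}
0\le\HH_n(d,0)-\HH_n(d,\eps)\le\eps\log q .
\end{equation}
Below, $\D$ consists of $G$ and further independent observations of individual labels. We write
\[
x_v=\Pp(\sigma_v=\cdot\mid\D),\qquad\widehat W=\E(W_{\sigma_1\sigma_2}\mid\D).
\]
We need two standard facts.

\emph{The derivative in the degree.} Let $\widehat W'$ be the conditional mean of $W_{\sigma_u\sigma_v}$ given all data except the status of the pair $uv$. That status carries conditional information $\E[H_2(d\widehat W'/n)-H_2(dW_{\sigma_u\sigma_v}/n)]$, where $H_2$ is binary entropy. Its derivative in the parameter $d$ of this one pair is $n^{-1}(K[\omega]-\E\psi(\widehat W'))+O(n^{-2})$. Observing the pair changes the posterior by $O(1/n)$ in expected total variation. Summing over pairs gives
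\begin{equation}\label{eq:der}
\frac{\partial}{\partial d}\,\frac1nH(\sigma\mid\D)=\frac12\bigl(\E\psi(\widehat W)-K[\omega]\bigr)+O(1/n).
\end{equation}

\emph{Pinning} \cite{Mon}. Reveal each label with an additional probability $s$, and let $g(s)$ be the resulting conditional entropy of $\sigma$. The chain rule gives $-n\log q\le g'\le0$. It also shows that $g''$ is the sum, over $u\ne v$, of the mutual information of $\sigma_u$ and $\sigma_v$ given the data, with the additional observations at $u$ and $v$ withheld. Choose $s$ uniformly in $[0,n^{-1/2}]$, and include $s$ and these labels in $\D$. Then
\begin{equation}\label{eq:pin}
\frac1{n^2}\sum_{u\ne v}I(\sigma_u;\sigma_v\mid\D)\le n^{-1/2}\log q,
\end{equation}
while $n^{-1}H(\sigma\mid\D)$ changes by $o(1)$. In the next two proofs, $\D$ includes this pinning.

\begin{lemma}\label{lem:lower}
For every $d$ we have $\HH(d)\ge\B(d)$.
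\end{lemma}

\begin{proof}
Fix $\eps>0$ and put $\mu=\mu^-_{d,\eps}$. At time $t\in[0,1]$, let the graph have degree parameter $td$. Besides $\xi$, give each vertex $\Poi((1-t)d)$ auxiliary children, each observed through $\mu$. Let $\Phi(t)=n^{-1}H(\sigma\mid\D)$. Then
\[
\Phi(0)=h(T_{d,\eps}\mu)+o(1),\qquad\Phi(1)=\HH_n(d,\eps)+o(1).
\]
Let $\hat\nu$ be the empirical distribution of the $x_v$. By \eqref{eq:pin} and Pinsker's inequality, $\E\psi(\widehat W)=\E K[\hat\nu]+o(1)$. Use \eqref{eq:der} for the edges and the computation \eqref{eq:child} for the auxiliary children. Uniformly in $t$,
\begin{align}
\Phi'(t)&=\frac d2\bigl(\E K[\hat\nu]-K[\omega]\bigr)+d\,\E K(\omega-\hat\nu,\mu)+o(1)\notag\\
&=\frac d2\E K[\hat\nu-\mu]-\frac d2K[\omega-\mu]+o(1).\label{eq:interp}
\end{align}

Fix $t$. We claim that every subsequential limit in distribution of $\hat\nu$ is almost surely an experiment dominating $\mu$. Let $y_v$ be the tree posterior computed from the data at distance less than $k$ from $v$; set $y_v=\pi$ if this neighborhood is not a tree. By \eqref{eq:split}, its limiting law $\gamma_k$ satisfies
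\[
\gamma_0=\mathbf 0,\qquad\gamma_{k+1}=T_{d,\eps}\bigl(t\gamma_k+(1-t)\mu\bigr).
\]
By induction $T^k_{d,\eps}\mathbf 0\preceq\gamma_k\preceq\mu$, so $\gamma_k\to\mu$. For continuous $f$, the local law of large numbers gives
\[
\frac1n\sum_vf(y_v)(x_v-y_v)=\E\Bigl[\frac1n\sum_vf(y_v)(e_{\sigma_v}-y_v)\Bigm|\D\Bigr]\longrightarrow0\quad\text{in }L^1 .
\]
Apply this to a countable dense set of $f$. Every limit of the empirical law of the pairs $(y_v,x_v)$ is then almost surely a martingale coupling with first marginal $\gamma_k$. Thus every limit of $\hat\nu$ dominates each $\gamma_k$, and the claim follows.

Lemma~\ref{lem:pos} now gives $\liminf_n\E K[\hat\nu-\mu]\ge0$. Integrating \eqref{eq:interp} and using Fatou's lemma, we obtain $\liminf_n\HH_n(d,\eps)\ge\B_{d,\eps}(\mu^-_{d,\eps})$. Let $\eps\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $d$ we have $\HH(d)\le\B(d)+C_q(1+d)(\underline a(d)-\abp(d))^{1/4}$, where $C_q$ depends only on $q$.
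\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/2)$ and $k\ge1$, and now write $\gamma_k=T^k_{d,\eps}\mathbf 0$.

\emph{Step 1: types.} In any multigraph with labels $\sigma$ and revealed labels $\xi$, write $u\to v$ for the half-edge at $u$ of an edge $uv$. Let $m^0_{u\to v}$ be empty. Let $m^{\ell+1}_{u\to v}$ consist of $\xi_u$ and the multiset of the messages $m^\ell$ arriving at $u$ along its other half-edges. Thus $m^k$ is a marked tree, and it determines $m^\ell$ for $\ell\le k$. The \emph{type} of $u\to v$ is
\[
t=(\sigma_u,\sigma_v,m^k_{u\to v},m^k_{v\to u}).
\]
Let $\bar t$ be the reversed type, and let $N_t$ count the half-edges of type $t$. There are countably many types. By the local law of large numbers,
\begin{equation}\label{eq:tight}
\inf_{F\text{ finite}}\ \limsup_n\frac1n\E\sum_{t\notin F}N_t=0 .
\end{equation}

Let $y_{u\to v}$ be the tree posterior computed from $m^k_{u\to v}$. Let $y_v$ be the one computed from $\xi_v$ and all messages $m^k$ arriving at $v$. For a labeling $\tau$, let $P_t^\tau$ be the empirical law of $(\tau_u,\tau_v)$ over the half-edges $u\to v$ of type $t$, and let $p_t^\tau$ be its first marginal. Define
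\[
J(\tau)=\sum_tN_t\Bigl(H(p_t^\tau)-\frac12H(P_t^\tau)\Bigr),\qquad\mathcal Z=\sum_\tau e^{J(\tau)}\prod_vy_v(\tau_v).
\]
Pairing $t$ with $\bar t$ writes $J$ as a weighted sum of mutual informations. So $J(\tau)$ and $\log\mathcal Z$ lie in $[0,|E(G)|\log q]$.

\emph{Step 2: $\E\log\mathcal Z=o(n)$.} First replace $G$ by the multigraph with $\Poi(dW_{\sigma_u\sigma_v}/n)$ edges between $u\ne v$ and $\Poi(dW_{\sigma_v\sigma_v}/2n)$ loops at $v$. Order the half-edges at each vertex at random. Given $\sigma$, $\xi$ and the degrees, a pairing of the half-edges has probability proportional to $\prod_{uv}W_{\sigma_u\sigma_v}$.

Condition also on the type of every half-edge. Any pairing that joins each type $t$ to $\bar t$ reproduces these types. Indeed, by induction on $\ell$, it leaves every message $m^\ell$ with $\ell\le k$ unchanged. All these pairings have the same weight. The conditional pairing is therefore uniform, and independent across the classes $\{t,\bar t\}$. The vectors $y_v$ do not depend on it.

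Fix $\tau$, and write $N=N_t$. If $t\ne\bar t$, the probability that $P_t^\tau$ equals a given feasible $P$ is
\[
\binom N{NP}\binom N{Np_t^\tau}^{-1}\binom N{Np_{\bar t}^\tau}^{-1}\le(N+1)^{2q}e^{N[H(P)-H(p_t^\tau)-H(p_{\bar t}^\tau)]}.
\]
If $t=\bar t$, order and orient the $N/2$ edges at random. The probability that these ordered pairs have a given feasible empirical law $P$ is
\[
\binom{N/2}{NP/2}\binom N{Np_t^\tau}^{-1}\le(N+1)^qe^{N[H(P)/2-H(p_t^\tau)]}.
\]
In this case $P_t^\tau$ is the symmetrization of $P$, so $H(P)\le H(P_t^\tau)$. In both cases there are at most $(N+1)^{q^2}$ choices of $P$. Hence the conditional mean of $e^{J(\tau)}$, and therefore that of $\mathcal Z$, is at most
\[
\mathcal L=\prod_t(N_t+1)^{q^2+2q}.
\]
By Markov's inequality, $\mathcal Z\le n\mathcal L$ with probability at least $1-1/n$.

Given $\sigma$, the law of the block model has density at most $\exp(d\max W\,(|E(G)|/n+1))$ with respect to that of the multigraph. This is bounded with probability $1-o(1)$. So $\mathcal Z\le n\mathcal L$ also holds with probability $1-o(1)$ in the block model. By \eqref{eq:tight}, $n^{-1}\log\mathcal L\to0$ in probability. Uniform integrability of $|E(G)|/n$ finishes the step.

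\emph{Step 3: a posterior sample.} Draw $\tau$ from the posterior given $\D$, conditionally independently of $\sigma$. Then $(\D,\tau)$ and $(\D,\sigma)$ have the same law. The Gibbs variational inequality and Step 2 give
\begin{equation}\label{eq:gibbs}
H(\sigma\mid\D)\le-\E\sum_v\log y_v(\sigma_v)-\E J(\tau)+o(n).
\end{equation}
Let $b_{uv}(i,j)$ be the probability distribution proportional to $y_{u\to v}(i)W_{ij}y_{v\to u}(j)$. It is a function of $\D$, and it is constant on each type. Since entropy is at most cross-entropy,
\begin{equation}\label{eq:edge}
\E\sum_tN_tH(P_t^\tau)\le-\E\sum_{u\to v}\log b_{uv}(\sigma_u,\sigma_v).
\end{equation}

Next, given $(\D,\sigma)$, the vector $n^{-1}N_tp_t^\tau$ has mean $n^{-1}\sum x_u$, the sum being over the half-edges $u\to v$ of type $t$. The variance of its $i$th coordinate is at most
\[
\frac1{n^2}\sum_{u,v}\deg(u)\deg(v)\,\bigl|\operatorname{Cov}(\mathbf 1_{\{\sigma_u=i\}},\mathbf 1_{\{\sigma_v=i\}}\mid\D)\bigr|.
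\]
This has expectation $o(1)$, by \eqref{eq:pin}, Pinsker's inequality and Cauchy--Schwarz. Thus, in $n^{-1}\E N_tH(p_t^\tau)$, we may replace $p_t^\tau$ by its conditional mean with error $o(1)$. By \eqref{eq:tight} we may do so for all types at once. Concavity of $H$ then yields
\begin{equation}\label{eq:vertex}
\frac1n\E\sum_tN_tH(p_t^\tau)\ge\E[\deg(1)H(x_1)]-o(1).
\end{equation}

\emph{Step 4: the local terms.} The local law of large numbers gives
\begin{align*}
-\E\log y_1(\sigma_1)&\to h(\gamma_{k+1}),\\
\E[\deg(1)H(y_1)]&\to d\,h(\gamma_{k+1}*M\gamma_k),\\
-\frac1n\E\sum_{u\to v}\log b_{uv}(\sigma_u,\sigma_v)&\to d\bigl(2h(\gamma_k*M\gamma_k)-K[\omega-\gamma_k]\bigr).
\end{align*}
The second limit uses Poisson size-biasing. For the third, the two vectors $(x,y)$ on a typical edge have density $z=x^\T Wy$ with respect to $\gamma_k\otimes\gamma_k$, and $b$ is the posterior of the two labels. Each marginal of $b$ has mean entropy $h(\gamma_k*M\gamma_k)$. The mean mutual information of $b$ is
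\[
\iint\sum_{i,j}x_iW_{ij}y_j\log\frac{W_{ij}\,z}{(Wy)_i(Wx)_j}\,d\gamma_k\,d\gamma_k=K[\omega-\gamma_k].
\]
Substituting these limits and \eqref{eq:edge}--\eqref{eq:vertex} into \eqref{eq:gibbs}, we obtain
\[
\HH_n(d,\eps)\le\B_{d,\eps}(\gamma_k)+r_k+\E\bigl[\deg(1)(H(y_1)-H(x_1))\bigr]+o(1),
\]
where $r_k=d\,h(\gamma_k*M\gamma_k)-d\,h(\gamma_{k+1}*M\gamma_k)$ tends to $0$ as $k\to\infty$.

Since $|H(x)-H(y)|\le C_q|x-y|^{1/2}$, the expectation is at most $C_q(1+d)(\E|x_1-y_1|^2)^{1/4}$. As $y_1$ is a function of $\D$, and $\eps+n^{-1/2}\le2\eps$ for large $n$,
\[
\E|x_1-y_1|^2=\E|e_{\sigma_1}-y_1|^2-\E|e_{\sigma_1}-x_1|^2\le a_n(d,2\eps)-a(\gamma_{k+1})+o(1).
\]
Let $n\to\infty$ along a subsequence attaining $\liminf_na_n(d,2\eps)$. Then let $k\to\infty$, and finally let $\eps\downarrow0$, using \eqref{eq:lip}.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:main}
Let $\nu=\mu^+_{d_0}$, and suppose that the degree $d_*$ of Proposition~\ref{prop:jump} exceeds $d_0$. Then $d_*$ is a discontinuity of $\abp$. For $d<d_*<d'$, Lemma~\ref{lem:lower} and monotonicity give $\HH(d)\ge\HH(d')\ge\B(d')$. Let $d'\downarrow d_*$ and apply Lemma~\ref{lem:upper} to get
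\[
C_q(1+d)\bigl(\underline a(d)-\abp(d)\bigr)^{1/4}\ge\B(d_*+)-\B(d).
\]
As $d\uparrow d_*$, the right side tends to $\B(d_*+)-\B(d_*-)>0$. Hence $(d_*-\eta,d_*)$ is a gap for all small $\eta>0$. It remains to choose $d_0$.

For (a), take $d_0<\dks$ with $\mu^+_{d_0}\ne\mathbf 0$. Lemma~\ref{lem:ks}(a) gives $d_*\ge\dks>d_0$. If $d_*=\dks$, the gap is a hard phase. Otherwise take $\eta<d_*-\dks$, and the gap is a hybrid-hard phase by Lemma~\ref{lem:ks}(b).

For (b), the alternatives clearly exclude each other. If (i) fails, then by \eqref{eq:sandwich} we have $\abp<\atr$ at uncountably many degrees. One of them, $d_0$, is a continuity point of the monotone function $\abp$. So $a(\mu^-_{d_1})<a(\mu^+_{d_0})$ for some $d_1>d_0$. Thus $d_*\ge d_1>d_0$, and (ii) holds. \qed

\begin{proof}[Proof of Corollary~\ref{cor:potts}]
We use \cite[Theorem~1.13]{MSS} for the $\Poi(d)$ tree with $d>1$. It states that reconstruction holds for some eigenvalue of absolute value less than $d^{-1/2}$. The eigenvalue can have either sign if $q\ge5$, and can be taken negative if $q=4$ and $d<((18+\sqrt{226})/7)^2$.

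Taking $d=\dks$, we get reconstruction with eigenvalue $c\lambda$ for some $c\in(0,1)$. That channel applies $M$ with probability $c$ and otherwise draws a fresh uniform label. Revealing which edges apply $M$ can only help, and it leaves the channel $M$ on a $\Poi(c\dks)$ tree. So the bound is not tight for $M$.
\end{proof}

\begin{remark}
The converse of (a) is false, so the criterion in (b) is needed. Let $M$ be the tensor product of the binary symmetric channel with eigenvalue $1/2$ and the $5$-state Potts channel with eigenvalue $1/5$. Given the tree, the two coordinates are independent. For $d<\dks=4$, the first is not reconstructible by \cite{EKPS}, and the second is not because the edges that copy its label form a subcritical percolation. So the bound is tight. For $d$ slightly below $25$, the preceding proof shows that $\mu_d^+$ is informative about the second coordinate. By Lemma~\ref{lem:ks}(a), $\mu_d^-$ is not. Hence (i) fails, and there is a gap.
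\end{remark}

We next remove the revealed labels. Without them, the natural target is the affinity $W_{\sigma_1\sigma_2}$, which is unaffected by symmetries of the labels. Put
\[
w_n(d,\eps)=\E\bigl(\E(W_{\sigma_1\sigma_2}\mid G,\xi)-1\bigr)^2,\qquad w(\mu)=\iint(x^\T Wy-1)^2\,d\mu\,d\mu .
\]
Thus $w_n(d,0)$ is the best reduction in mean square error from the graph alone. BP with a vanishing fraction of revealed labels achieves $w(\mu_d^-)$.

\begin{proposition}\label{prop:noside}
Suppose that the eigenvalues of $M$ other than $1$ are all positive or all negative. There is $c>0$ such that for all $d'<d$,
\begin{equation}\label{eq:noside}
\liminf_nw_n(d,0)\ge w(\mu^-_{d'})+c\bigl(\underline a(d')-\abp(d')\bigr)^2 .
\end{equation}
The same holds with $\limsup$ and $\overline a$. Consequently, every gap contains an interval on which $\liminf_nw_n(d,0)-w(\mu_d^-)$ is bounded below by a positive constant.
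\end{proposition}

\begin{proof}
Integrate \eqref{eq:der} over $[d',d]$, with and without $\xi$, and subtract. By \eqref{eq:lip} and the strong convexity of $\psi$ on $(0,\max W]$,
\[
\int_{d'}^d\bigl(w_n(s,\eps)-w_n(s,0)\bigr)\,ds\le C\eps+o(1).
\]
Since $w_n$ increases with the degree, $w_n(d,0)\ge w_n(d',\eps)-C\eps/(d-d')-o(1)$.

Write $W-\mathbf 1\mathbf 1^\T=\pm\Lambda^\T\Lambda$, where $\ker\Lambda$ is spanned by $\pi$. Put $\Sigma(\mu)=\int(\Lambda x)(\Lambda x)^\T d\mu$, so that $w(\mu)=\|\Sigma(\mu)\|^2$ in the Frobenius norm. At $(d',\eps)$, let $\tau$ be a posterior sample and let $\nu_n$ be the law of the posterior of $\sigma_1$. Exchangeability and Jensen's inequality give
\[
w_n(d',\eps)=\E\Bigl\|\frac1n\sum_v(\Lambda e_{\sigma_v})(\Lambda e_{\tau_v})^\T\Bigr\|^2+O(1/n)\ge w(\nu_n)-O(1/n).
\]
By Lemma~\ref{lem:sandwich}, any limit $\nu$ of $\nu_n$ dominates $\mu=\mu^-_{d'}$. In a martingale coupling, $\Sigma(\nu)-\Sigma(\mu)=\E(\Lambda u)(\Lambda u)^\T$. This matrix is positive semidefinite, and $\Lambda$ is injective on vectors with sum zero. Hence $w(\nu)\ge w(\mu)+c(a(\nu)-a(\mu))^2$. Letting $\eps\downarrow0$ proves both forms of \eqref{eq:noside}. For the last statement, take $d'<d$ near the right endpoint of a bounded gap, where $w(\mu_d^-)$ has a left limit.
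\end{proof}

\section{A 4-state model with a hybrid-hard phase}\label{sec:four}
We prove Theorem~\ref{thm:four}. Let $p$ be small and $L=\log(1/p)$. A state consists of a block, $A$ or $B$, and a sign $s=\pm1$. Under $\pi$, the block is $B$ with probability $p$, and the sign is uniform and independent of the block. The functions
\[
\phi_1=\frac{s\mathbf 1_A}{\sqrt{1-p}},\qquad\phi_2=\frac{\mathbf 1_B-p}{\sqrt{p(1-p)}},\qquad\phi_3=\frac{s\mathbf 1_B}{\sqrt p}
\]
are centered and orthonormal. Define
\[
W_{ij}=1+\sum_{k=1}^3\lambda_k\phi_k(i)\phi_k(j),\qquad\lambda_1=-\sqrt{\frac{2p}{3L}},\quad\lambda_2=-p,\quad\lambda_3=-\frac{p^2}2 .
\]
The entries are $1+o(1)$ within $A$, $1+p$ between the blocks, and $p\pm p/2$ within $B$. For small $p$, the channel is therefore positive and invertible, and $\dks=3L/(2p)$.

\begin{lemma}\label{lem:tree}
For small $p$, the tree model is reconstructible at $d_0=5L/(4p)<\dks$.
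\end{lemma}

\begin{proof}
A child is in $B$ with probability $p(1+p)$ if its parent is in $A$, and with probability $p^2$ if its parent is in $B$. Mark the vertices of level $k$ that are in $B$. Working towards the root, mark a vertex if none of its children is marked.

Suppose that at some level, a vertex in $B$ is marked with probability at least $0.9$, and a vertex in $A$ with probability at most $p^{9/8}$. One level up, a vertex in $A$ is marked with probability at most $e^{-0.9d_0p}=p^{9/8}$. A vertex in $B$ is marked with probability at least $1-d_0(p^2+p^{9/8})\ge0.9$. So these bounds hold at the root for every $k$.
\end{proof}

For a law $\zeta$ on pairs of states, put $R_{kl}=\sum_{i,j}\zeta_{ij}\phi_k(i)\phi_l(j)$.

\begin{lemma}\label{lem:second}
For small $p$, every coupling $\zeta$ of $\pi$ with itself satisfies
\[
\dks\sum_{k,l}\lambda_k\lambda_lR_{kl}^2\le2\KL(\zeta\|\pi\otimes\pi).
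\]
\end{lemma}

\begin{proof}
With $r=\lambda_2/\lambda_1=\sqrt{3pL/2}$, the left side is $R_{11}^2+r^2R_{22}^2+\mathcal R$, where
\[
\mathcal R=r(R_{12}^2+R_{21}^2)+\frac{rp}2(R_{13}^2+R_{31}^2)+\frac{r^2p}2(R_{23}^2+R_{32}^2)+\frac{r^2p^2}4R_{33}^2 .
\]
Let $\zeta_{XY}$ be the probability of the block pair $XY$. By the chain rule,
\[
\KL(\zeta\|\pi\otimes\pi)=E_0+E_{AA}+E_{AB}+E_{BA}+E_{BB}.
\]
Here $E_0$ is the divergence of the block pair. The term $E_{XY}$ is $\zeta_{XY}$ times the divergence from uniform of the signs $(s,s')$ given $XY$. If $m$ is the conditional mean of $s$, $s'$ or $ss'$ given $XY$, then data processing and the power series of binary entropy give
\begin{equation}\label{eq:signs}
2E_{XY}\ge\zeta_{XY}(m^2+m^4/6).
\end{equation}

Because the marginals of $\zeta$ are $\pi$,
\[
R_{12}=\frac{\E_\zeta s\mathbf 1_{AB}}{(1-p)\sqrt p},\quad R_{13}=\frac{\E_\zeta ss'\mathbf 1_{AB}}{\sqrt{p(1-p)}},\quad R_{23}=\frac{\E_\zeta s'\mathbf 1_{BB}}{p\sqrt{1-p}},\quad R_{33}=\frac{\E_\zeta ss'\mathbf 1_{BB}}p .
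\]
For $XY\ne AA$ we have $\zeta_{XY}\le p$. By \eqref{eq:signs}, each squared numerator is thus at most $2pE_{XY}$ for its block pair $XY$. The transposed entries are treated in the same way. Hence, for small $p$,
\[
\mathcal R\le O(r)(E_{AB}+E_{BA}+E_{BB})\le2(E_{AB}+E_{BA}+E_{BB}).
\]

Put $u=R_{22}$. Then $\zeta_{AA}=(1-p)^2+p(1-p)u$ and $\zeta_{BB}=p^2+p(1-p)u$. With $m=\E_\zeta(ss'\mid AA)$, we have $R_{11}^2=\zeta_{AA}m^2(1+\frac{pu}{1-p})$. So \eqref{eq:signs} gives
\[
R_{11}^2-2E_{AA}\le\zeta_{AA}\Bigl(\frac{pu}{1-p}m^2-\frac{m^4}6\Bigr)\le6p^2u^2 .
\]

Finally, we use the refined Pinsker inequality \cite{OW}: for $p<1/2$, the divergence of Bernoulli$(t)$ from Bernoulli$(p)$ is at least $\frac{\log((1-p)/p)}{1-2p}(t-p)^2$. Given that the first block is $B$, the second is $B$ with probability $p+(1-p)u$. Therefore, for small $p$,
\[
2E_0\ge2p(1-p)^2\,\frac{\log((1-p)/p)}{1-2p}\,u^2=(2-o(1))pLu^2\ge(r^2+6p^2)u^2 .
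\]
Adding the last three displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Fix a small $p$. We apply the second moment method as in \cite{BMNN}, at $d=\dks$. Let $P$ be the law of $G$, let $P_\sigma$ be its law given $\sigma$, and let $Q$ be the Erd\H os--R\'enyi law with edge probability $d/n$. Independence of the edges gives
\[
\E_Q\frac{P_\sigma P_\tau}{Q^2}=\prod_{u<v}\Bigl(1+\frac{d(W_{\sigma_u\sigma_v}-1)(W_{\tau_u\tau_v}-1)}{n-d}\Bigr)\le\exp\Bigl(\frac{dn}2\sum_{k,l}\lambda_k\lambda_lR_{kl}^2+O(1)\Bigr),
\]
where $R$ is computed from the empirical law $\zeta$ of $(\sigma_v,\tau_v)$.

Let $P'$ be the law of $G$ given that all label frequencies are within $n^{-1/3}$ of $\pi$. This event has probability $1-o(1)$. For independent $\sigma$ and $\tau$ there are polynomially many values of $\zeta$, each of probability at most $e^{-n\KL(\zeta\|\pi\otimes\pi)}$. Lemma~\ref{lem:second} and compactness give
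\[
\KL(P'\|Q)\le\log\E_Q(P'/Q)^2=o(n).
\]
Since $\KL(P_\sigma\|Q)=O(n)$ uniformly in $\sigma$, convexity gives $\KL(P\|Q)=o(n)$.

We have $I(\sigma;G)=\E\KL(P_\sigma\|Q)-\KL(P\|Q)$ and $\E\KL(P_\sigma\|Q)=\frac{dn}2K[\omega]+O(1)$. Compare this with the integral of \eqref{eq:der} for $\D=G$. It follows that $\E\psi(\widehat W)$, integrated over the degrees in $[0,\dks]$, tends to $0$. By strong convexity and monotonicity, $w_n(d,0)\to0$ for every $d<\dks$. All three $\lambda_k$ are negative, so Proposition~\ref{prop:noside} gives $\overline a(d)=0$ for every $d<\dks$.

For such $d$, any set $F$ of vertices chosen from $G$ satisfies
\[
\E\Bigl|\frac1n\sum_{v\in F}\Lambda(e_{\sigma_v}-\pi)\Bigr|^2\le\sqrt{w_n(d,0)}+O(1/n)\to0,
\]
with $\Lambda$ as in the proof of Proposition~\ref{prop:noside}. Thus no partition computed from $G$ correlates with the labels, and weak recovery is impossible. Above $\dks$ it is possible in polynomial time, by the theorem of Abbe and Sandon for general block models \cite{AS}.

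By Lemma~\ref{lem:tree} the Kesten--Stigum bound is not tight, so the Main Theorem provides a hard or hybrid-hard phase. There is no hard phase, because $\overline a$ vanishes below $\dks$. The phase is therefore hybrid-hard.
\end{proof}

\end{document}
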